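\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xmax}{\overline{X}}
\newcommand{\Xmin}{\underline{X}}

\begin{document}

\title{Finite Time Bounds and Polarization for Stochastic Bounded Confidence Dynamics on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In stochastic bounded confidence (SBC) dynamics, noisy agents accept a neighbor's opinion with a probability that decays with their disagreement. Finite-time bounds have been available for two agents, and for part of the stable range on a bistar graph. We study finite directed graphs, with power-law influence functions of exponents below two and symmetric sub-Gaussian noise having a uniform component near zero. We introduce a balance condition, which holds on every directed graph when all arcs have the same positive exponent. Under this condition, the dynamics is stable if and only if the graph has a root. Starting from agreement, the largest opinion difference at time $t$ then exceeds $k$ with probability at most $C\exp(-c(k^{1-\alpha_*/2}+k^2/t))$. Here $\alpha_*$ is a bottleneck exponent, and the constants depend on the network. If acceptance is uncertain at every positive distance, a lower bound of the same form holds for $C\le k\le ct$. The method also proves the bistar conjecture of Shree, Chatterjee and Jagannathan. Without balance, three agents on a rooted graph can already be unstable. Moreover, for every $\epsilon\in(0,1)$ we construct a strongly connected network, with unequal averaging weights and simultaneous updates, in which all exponents are at most $\epsilon$ and yet opinions separate at least as fast as $t^{1-\epsilon}$.
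\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics; Directed graph; Markov process; Concentration inequality; Polarization.
\end{IEEEkeywords}

\section{Introduction}
Influence in a society is seldom mutual. People read writers who do not read them, and follow leaders who hear from them only through intermediaries. Their views also change for reasons of their own. A theory of opinion formation should say when such one-way influence keeps a society together, and how much disagreement remains at a given time.

\subsection{Background and Motivation}
The stochastic bounded confidence (SBC) dynamics of Baccelli, Chatterjee and Vishwanath \cite{BCV} combines averaging over a social graph \cite{DeGroot} with opinion-dependent interaction \cite{Deffuant,HK} and additive noise. An opinion at distance $x$ is accepted with probability $G(x)$. For two agents and $G(x)$ of order $x^{-\alpha}$, the opinion difference has a stationary limit if $\alpha<2$ and has none if $\alpha>2$. Stability conditions for several multi-agent settings are also given in \cite{BCV}. Woo, Baccelli and Vishwanath \cite{Woo} computed stationary laws for a two-agent model in continuous time. For a single diffusing particle that is reset at rate $|x|^{-\alpha}$, Keidar and Reuveni \cite{KR} derived stationary tails of the form $\exp(-c|x|^{1-\alpha/2})$; see also \cite{Pinsky}.

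The closest work to ours is that of Shree, Chatterjee and Jagannathan \cite{SCJ0,SCJ}, who began the finite-time analysis. They bounded the probability of a difference of order $t^{1/2-\beta}$, for small $\beta$, between two agents. They did the same on a bistar graph, with an exponent below $1$ between the two leaders and below $2/3$ between a leader and its followers. They conjectured that concentration on the bistar holds for all exponents below $2$, and named more complicated networks as their goal.

Directed graphs present a specific difficulty. If two agents always move to their midpoint together, then interactions preserve the sum of the opinions and reduce their variance. One-way influence does neither. A group that stays together could therefore turn its noise into collective motion, and drift away from the rest of the society faster than it is pulled back.

\subsection{Our Contributions}
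Throughout, influence functions are power laws with exponents below two, and the noise is as in Sec.~\ref{sec:model}.

Theorem~\ref{thm:main} treats all networks satisfying a balance condition. These include every directed graph with a common positive exponent, and every acyclic graph with arbitrary exponents. The theorem characterizes stability and gives a tail bound valid for all times and thresholds. Under a mild further assumption, the exponent in this bound has the right order for large thresholds up to a multiple of $t$. Proposition~\ref{prop:bistar} proves the conjecture of \cite{SCJ}.

Some condition of this kind is needed. Proposition~\ref{prop:three} gives an unstable rooted system of three agents, with pairwise meetings and midpoint updates. Theorem~\ref{thm:polar}, which uses more general weights and schedules, shows that the collective motion described above does occur. Two parties separate almost linearly in time, although every interaction is attractive and every exponent is as small as we please. Both examples become stable when some influence functions are made \emph{smaller}.

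\subsection{Organization}
Sec.~\ref{sec:model} defines the model. Sec.~\ref{sec:main} states the bounds, and Sec.~\ref{sec:outline} explains their proof. Sec.~\ref{sec:unbalanced} presents the two unstable networks. All proofs are in the appendices.

\section{SBC Dynamics on Directed Graphs}\label{sec:model}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops on $n\ge2$ agents. An arc $e=(u,v)$ means that $u$ can influence $v$. It carries a weight $w_e\in(0,1]$ and a non-increasing influence function $G_e:[0,\infty)\to[0,1]$ satisfying
\begin{equation}\label{eq:power}
c(1+x)^{-\alpha_e}\le G_e(x)\le C(1+x)^{-\alpha_e},\qquad 0\le\alpha_e<2.
\end{equation}
We call $\alpha_e$ the \emph{exponent} of $e$, and $|X_u(t)-X_v(t)|$ its \emph{length} at time $t$.

At each time a random set of arcs is \emph{scheduled}, with at most one arc into each agent. Every arc has a positive probability of being scheduled. A scheduled arc $e=(u,v)$ \emph{fires} if $U_e(t)\le G_e(|X_u(t)-X_v(t)|)$, where $U_e(t)$ is uniform on $[0,1]$. The opinions evolve by
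\[
X_v(t+1)=\begin{cases}(1-w_e)X_v(t)+w_eX_u(t)+N_v(t)&\text{if } e=(u,v)\text{ fires},\\ X_v(t)+N_v(t)&\text{if no arc into $v$ fires}.\end{cases}
\]
The schedules, uniform variables and noise variables are i.i.d.\ in time and mutually independent, with one exception: two opposite arcs of weights below one may share their uniform variable. This exception allows mutual influence. The pairwise dynamics of \cite{SCJ} has all weights equal to $1/2$, and the followers in its bistar use weight $1$.

Each $N_v(t)$ is symmetric and sub-Gaussian, and its law dominates a positive multiple of Lebesgue measure on an interval $[-r,r]$. Centered Gaussian and uniform noise both qualify.

We measure disagreement by $D(t)=\max_{u,v}|X_u(t)-X_v(t)|$. We write $\PP_x$ for the law started from $x$, and $\PP_0$ for the law started from agreement. The dynamics is \emph{stable} if the vector of opinion differences converges in law to a stationary distribution from every initial state. A graph is \emph{rooted} if some agent, called a root, has a directed path to every other agent.

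The positive constants $c,C$ may change from line to line. They may depend on all the data above, but not on time, thresholds or initial opinions.

\section{Bounds for Balanced Dynamics}\label{sec:main}
The \emph{core} of $\mathcal G$ is the set of agents from which a directed cycle can be reached. Cycles of length two count. The other agents are \emph{followers}. Let $\bar\alpha$ be the largest exponent of an arc inside the core.

\begin{definition}
The dynamics is \emph{balanced} if the arcs inside the core satisfy the following conditions.
\begin{enumerate}[(B1)]
\item If $(u,v)$ has exponent less than $\bar\alpha$, then $(v,u)$ is an arc with the same exponent.
\item No arc has both weight one and exponent zero.
\end{enumerate}
\end{definition}

Condition (B1) holds on any graph whose arcs have a common exponent. It also holds when every arc has a reverse arc of the same exponent. It does not restrict the shapes of the influence functions, their constant factors, or the arcs into followers. Condition (B2) excludes degeneracies such as two agents who swap opinions at every step, and is automatic for midpoint updates.

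For a rooted graph, define
\[
\alpha_*=\min\big\{a:\ (\mathcal V,\{e:\alpha_e\le a\})\text{ is rooted}\big\},\qquad \theta=1-\frac{\alpha_*}{2}.
\]

\begin{theorem}\label{thm:main}
A balanced SBC dynamics is stable if and only if $\mathcal G$ is rooted. In that case the opinion differences converge in total variation to a unique stationary law, and the following bounds hold.
\begin{enumerate}[(a)]
\item For all $t\ge1$ and $k\ge0$,
\begin{equation}\label{eq:upper}
\PP_0(D(t)\ge k)\le C\exp\Big(-c\Big(k^\theta+\frac{k^2}{t}\Big)\Big).
\end{equation}
\item If $G_e(x)<1$ for all $e$ and all $x>0$, then for $C\le k\le ct$,
\[
\PP_0(D(t)\ge k)\ge \exp\Big(-C\Big(k^\theta+\frac{k^2}{t}\Big)\Big).
\]
\item If $x$ has diameter $d$, then $\PP_x(D(t)\ge k)\le Ce^{-ck^\theta}$ for all $k\ge1$ and all
$t\ge Ck^\theta(2+d)^{\alpha_*}\log^2(2+d)$.
\end{enumerate}
\end{theorem}

Thus the order of the tail is set by the weakest arc in the best spanning tree. By (c) and the Borel--Cantelli lemma,
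\[
D(t)=O\big((\log t)^{1/\theta}\big)\quad\text{almost surely},
\]
whereas the envelope obtained for two agents in \cite{SCJ} is $t^{1/2-\beta}$. For two agents with exponent $2-\delta$ and $k=t^{1/2-\beta}$, the bound of \cite{SCJ} is $C\exp(-ct^{\delta/6-2\beta/3})$. Theorem~\ref{thm:main} gives the power $\delta/4-\delta\beta/2$ for every $\beta\in(0,1/2)$.

In the bistar of \cite{SCJ}, two leaders jointly move to their midpoint with probability $G$. At every step, each follower adopts the opinion of its own leader with probability $\tilde G$. For this graph the proof needs fewer assumptions, and it settles the conjecture made there.

\begin{proposition}\label{prop:bistar}
On the bistar, let $G$ and $\tilde G$ be non-increasing, with $\liminf_{x\to\infty}x^{\alpha}G(x)>0$ and $\liminf_{x\to\infty}x^{\alpha'}\tilde G(x)>0$ for some $\alpha,\alpha'\in[0,2)$. Assume only that the noise laws are centered and sub-Gaussian. Then \eqref{eq:upper} holds with $\theta=1-\max(\alpha,\alpha')/2$.
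\end{proposition}

\section{Proof Outline of Theorem~\ref{thm:main}}\label{sec:outline}
\subsection{A Speed Limit for Groups}
The main step is to show that the interval spanned by the opinions expands by only $O(\sqrt t)$ in time $t$, uniformly in the initial state. We prove this by induction on the number of agents.

A widely spread group has a large gap. Until an arc across the gap fires, the two sides evolve as smaller systems, and these obey the speed limit. By (B1), the first such firing has a fair chance of pulling an agent down from the upper side. A bounded number of these events lowers the largest opinion substantially. The use of the extreme opinions and of balance across cuts comes from noiseless consensus theory \cite{Moreau,HT}.

It remains to control a strongly connected group while its members are close together. We split its path into independent cycles, using Nummelin's technique \cite{Nummelin}. Reflection symmetry makes the displacement in each cycle symmetric. This takes the place of a conserved average.

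\subsection{From the Speed Limit to the Tail}
A disagreement of size $k$ shrinks with probability bounded below in each window of length $Ck^{\alpha_*}$. It therefore survives for time $T$ with probability at most $Ce^{-cT/k^{\alpha_*}}$. By the speed limit, it is created within time $T$ with probability at most $Ce^{-ck^2/T}$. The two estimates meet at $T=k^{1+\alpha_*/2}$, which gives $k^\theta$. For the lower bound, we bias the noise on one side of a bottleneck and prevent all firings across it.

\section{SBC Dynamics on Unbalanced Social Graphs}\label{sec:unbalanced}
Since every influence function in \eqref{eq:power} stabilizes a pair of agents, one might expect every rooted network to be stable. This is false even for pairwise meetings and midpoint updates.

\begin{proposition}\label{prop:three}
Take three agents $o,u,v$ and the arcs $(o,u)$, $(u,v)$, $(v,u)$, all of weight $1/2$. At each step one of the pairs $\{o,u\}$ and $\{u,v\}$ is chosen with probability $1/2$, and its arcs are scheduled. If $(o,u)$ and $(u,v)$ have exponents in $(1,2)$ and $G_{(v,u)}\equiv1$, then the opinion differences have no stationary law.
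\end{proposition}

If the three arcs have a common exponent, Theorem~\ref{thm:main} gives stability. Making $u$ more receptive to $v$ destroys it, because $u$ then returns to $v$ before passing on what it heard from $o$.

The speed limit itself can also fail. In opinion models, movement beyond the range of the initial opinions is usually attributed to repulsive influence; see the survey \cite{Flache}. The next result obtains almost linear separation from attraction and symmetric noise alone.

\begin{theorem}\label{thm:polar}
Fix $\epsilon\in(0,1)$ and any noise law allowed in Sec.~\ref{sec:model}, common to all agents. There is an SBC dynamics on a strongly connected graph, with $O(1/\epsilon)$ agents and all exponents in $\{0,\epsilon\}$, such that from every initial state, almost surely,
\[
D(t)\ge t^{1-\epsilon}\quad\text{for all large }t.
\]
It becomes stable when some of its influence functions are replaced by pointwise smaller ones.
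\end{theorem}

The network consists of two identical parties. Each has a \emph{leader} $p$, an \emph{anchor} $q$, an \emph{envoy} $z$, and \emph{relays} $y_1,\dots,y_m$, where $m=\lceil5/\epsilon\rceil$. Put $y_0=z$ and $y_{m+1}=p$, and let $h$ be a large integer. The \emph{relay arcs} $(y_{i-1},y_i)$, $1\le i\le m+1$, have weight one and influence function
\begin{equation}\label{eq:relay}
G(x)=1\quad(x\le h^6),\qquad G(x)=h^{-100}x^{-\epsilon}\quad(x>h^6).
\end{equation}
All other arcs have influence function $1$. To \emph{copy} means to use such an arc with weight one.

With probability $h^{-6}$ a step is a \emph{reset}. In both parties, the anchor and the relays then copy their own leader, and the envoy copies the other leader. In any other step, each party does the following.
\begin{itemize}
\item The envoy moves toward the anchor along the arc $(q,z)$, which has weight $h^{-4}$.
\item With probability $h^{-16}$, the anchor copies the leader.
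\item Independently, with probability $1/2$, all relays copy the leader (a \emph{rally}). Otherwise all relay arcs are scheduled (a \emph{relay step}).
\end{itemize}

After a reset, the envoy travels from the rival's opinion back to its own anchor. The chain of relays keeps the leader from hearing it until it is nearby. Meanwhile, noise separates the leader from the anchor. If the leader has wandered toward the rival, the envoy passes it and carries it back to the anchor. If it has wandered the other way, the envoy does not reach it. Only deviations toward the rival are corrected, so on average the leader moves away. Motion against an applied pull is known in physics as absolute negative mobility \cite{ERH}.

\section{Concluding Remarks}
For balanced networks, the two-agent condition $\alpha<2$ together with a root gives stability and sharp finite-time concentration. For unbalanced networks, no positive upper bound on the exponents guarantees stability, even with strong connectivity.

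Balance is a sufficient condition, and we have not classified the unbalanced networks. We have also not treated exponents $\alpha_e\ge2$, or tracked how the constants depend on $n$. Whether the separation in Theorem~\ref{thm:polar} can occur with only pairwise meetings and midpoint updates remains open.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\xi(t)=\max_u|N_u(t)|$, and let $\omega$ be the smallest positive number among the $w_e$ and $1-w_e$.

For $S\subseteq\mathcal V$, the \emph{subsystem} $S$ uses the same random variables but only the arcs inside $S$. Its largest opinion, smallest opinion and diameter are $\Xmax_S$, $\Xmin_S$ and $D_S$. Its \emph{expansion} is $H_S=\max(H_S^+,H_S^-)$, where
\[
H_S^+(t)=\max_{s\le t}\big(\Xmax_S(s)-\Xmax_S(0)\big),\qquad H_S^-(t)=\max_{s\le t}\big(\Xmin_S(0)-\Xmin_S(s)\big).
\]
Firings do not enlarge $[\Xmin_S,\Xmax_S]$, so step $t$ moves each endpoint outward by at most $\xi(t)$. If $S$ is partitioned into $A$ and $B$, it agrees with the subsystems $A$ and $B$ until an arc between them, called a \emph{crossing arc}, fires.

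Suppose that in some step the opinions in $S$, just before the noise is added, have diameter at most $r$ and midpoint $\chi$. The conditional law of the next state then dominates a fixed multiple of the uniform law on $[\chi-r/2,\chi+r/2]^S$. We realize this mixture with an extra coin, and call the choice of the uniform component a \emph{regeneration} with \emph{center} $\chi$.

From any bounded diameter, a regeneration occurs within a bounded number of steps with probability bounded below. Indeed, if the diameter before the noise exceeds $r$, the noise can move every opinion in the direction of the midpoint by between $r/8$ and $r/4$. This reduces the diameter by at least $r/4$. A regeneration can also be followed immediately by another.

Until the last paragraph of this appendix, assume that the dynamics is balanced and $\mathcal G$ is rooted. Let $R_0$ be the core, or the root alone if the core is empty. List the remaining agents as $f_1,f_2,\dots$ in topological order, and put $R_i=R_{i-1}\cup\{f_i\}$. No arc enters any $R_i$, and the last of these sets is $\mathcal V$. The next two lemmas are proved in Appendices~\ref{app:speed} and~\ref{app:contract}.

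\begin{lemma}\label{lem:speed}
For $S=R_i$ and all $x$, $t\ge1$ and $k\ge0$,
\begin{equation}\label{eq:speed}
\PP_x(H_S(t)\ge k)\le4e^{-ck^2/t}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:contract}
Let $S=R_i$ and $\eta\in(0,1)$. There are $p,C>0$ such that, for all large $L$ and all initial states with $D_S(0)\le L$,
\[
\PP\big(D_S(s)\le\eta L\text{ for some }s\le CL^{\alpha_*}\big)\ge p.
\]
\end{lemma}

\subsection{Upper Bounds and Stability}
If $L$ is large, $T\ge1$ and $D(0)\le2L$, then
\begin{equation}\label{eq:halve}
\PP(D(T)>L)\le Ce^{-cT/L^{\alpha_*}}+Ce^{-cL^2/T}.
\end{equation}
To see this, apply Lemma~\ref{lem:contract} in consecutive windows. It shows that the first term bounds the probability that $D$ stays in $(L/2,4L]$ up to time $T$. By Lemma~\ref{lem:speed}, the second term bounds the probability that $D$ exceeds $4L$ by time $T$. It also bounds the probability that $D$ climbs above $L$ within $T$ steps of first reaching $[0,L/2]$.

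We may assume that $k$ is large. Put $L_j=2^jk$ and $T_j=\lceil(k^\theta+j)L_j^{\alpha_*}\rceil$. Since $2^{j\theta}k^\theta\ge c(k^\theta+j)$, both $T_j/L_j^{\alpha_*}$ and $L_j^2/T_j$ are at least $c(k^\theta+j)$. Let $t_j=t-T_0-\dots-T_{j-1}$, and let $J$ be the first index with $t_J<T_J$. Applying \eqref{eq:halve} on each interval $[t_{j+1},t_j]$ gives
\[
\PP_x(D(t)>k)\le\PP_x(D(t_J)>L_J)+C\sum_{j<J}e^{-c(k^\theta+j)}.
\]
If the initial diameter $d$ is at most $L_J/2$, Lemma~\ref{lem:speed} bounds the first term by $Ce^{-ck^\theta}$. Otherwise $J\le C\log(2+d)$, and
\[
t<\sum_{j\le J}T_j\le Ck^\theta(2+d)^{\alpha_*}\log^2(2+d).
\]
This proves (c). For $d=0$ it gives $\PP_0(D(t)\ge k)\le Ce^{-ck^\theta}$ for every $t$. Also $D(t)\le2H_{\mathcal V}(t)$ under $\PP_0$, so \eqref{eq:speed} gives the bound $4e^{-ck^2/t}$. The geometric mean of the two bounds is (a).

By (c), there is $k_0$ with $\liminf_t\PP_x(D(t)\le k_0)\ge1/2$ for every $x$. Hence a regeneration of $\mathcal V$ eventually occurs with probability bounded below from every state. By L\'evy's zero--one law, it occurs almost surely. The regeneration times form an aperiodic renewal process, and the probability of a renewal in $[t,t+C]$ does not tend to zero. The mean cycle length is therefore finite. The renewal theorem now gives convergence of the differences in total variation to a unique stationary law \cite[Ch.~13]{MT}.

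\subsection{Lower Bounds}
\emph{A bottleneck.} Call an arc \emph{fast} if its exponent is below $\alpha_*$. Take the first $i$ for which the fast arcs do not make $R_i$ rooted. We partition $R_i$ into nonempty sets $A,B$ with no fast crossing arc.

If $i\ge1$, no fast arc enters $f_i$, and we take $A=\{f_i\}$. If $i=0$, then $\bar\alpha\ge\alpha_*$, since the core is rooted. By (B1), its fast arcs come in opposite pairs. They therefore form a disconnected graph, and we take $A$ to be one component.

\emph{Biasing the noise.} The law of $(N_u)_{u\in A}$ has a mixture component, of some probability $q>0$, with a Lipschitz density $\varphi$ supported in $[-r/2,r/2]^A$. Let $I(s)$ indicate that this component is used at step $s$. Given numbers $a_s\in[0,r/2]$, add $a_sI(s)$ to every noise variable in $A$, and call the resulting law $\QQ$. This simply translates subsystem $A$ at time $s$ by $\sum_{j<s}a_jI(j)$.

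At step $s$, the noise law changes by the signed density $q(\varphi(\cdot-a_s\one)-\varphi)$. This is $O(a_s)$ and is supported in $[-r,r]^A$, where the original law dominates a multiple of Lebesgue measure. The likelihood ratio for that step thus has second moment at most $1+Ca_s^2$. By Cauchy--Schwarz, every event $E$ concerning the subsystems up to time $T$ satisfies
\begin{equation}\label{eq:tilt}
\PP(E)\ge\QQ(E)^2\exp\Big(-C\sum_{s<T}a_s^2\Big).
\end{equation}

\emph{Proof of (b).} Let $\gamma=2/(2+\alpha_*)\in(1/2,1]$ and $c_0=\min(1,qr/8)$. For large $k\le c_0t/3$, put
\[
T=\min\big(\lfloor t/2\rfloor,\lceil(k/c_0)^{1/\gamma}\rceil\big),\qquad a_s=\frac r4\Big((s+1)^\gamma-s^\gamma+\frac{k}{c_0T}\Big).
\]
Then $a_s\le r/2$. The mean translation $g(s)=q\sum_{j<s}a_j$ satisfies $g(s)\ge cs^\gamma$ and $g(T)\ge2k$. Moreover,
\[
\sum_{s<T}a_s^2\le C(T^{2\gamma-1}+k^2/T)\le C(k^\theta+k^2/t).
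\]

Suppose first that $\Xmin_A(0)-\Xmax_B(0)\ge g_0$, where $g_0$ is a large constant. Let $E$ be the event that the separate subsystems satisfy
\[
\Xmin_A(s)-\Xmax_B(s)\ge(g_0+g(s))/2\quad\text{for all }s\le T.
\]
Each of $A,B$ is a single agent, a set $R_j$ or a subset of the core. Appendix~\ref{app:speed} proves \eqref{eq:speed} for all such sets. With Hoeffding's inequality for the translation, we obtain
\[
\QQ(E^c)\le C\sum_{s\ge1}e^{-c(g_0+s^\gamma)^2/s}\le\frac12 .
\]

Independently of $E$, require that $U_e(s)>G_e((g_0+g(s))/2)$ for every crossing arc $e$ and every $s<T$. These thresholds are bounded away from one, and $1-\alpha_*\gamma=2\gamma-1>0$. The requirement therefore has probability at least
\[
\exp\Big(-C\sum_{s=1}^Ts^{-\alpha_*\gamma}\Big)\ge e^{-Ck^\theta}.
\]
If it holds together with $E$, no crossing arc fires and $D(T)\ge k$. By \eqref{eq:tilt}, this has probability at least $\exp(-C(k^\theta+k^2/t))$.

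It remains to see that, under $\PP_0$, the gap $g_0$ is present at time $t-T$ with probability bounded below. By (a), the diameter a fixed number of steps earlier is bounded with probability at least $1/2$. Repeated regenerations can then place $A$ at least $r/2$ above $B$ at a prescribed time. Since $G_e(r/2)<1$, each further step has probability bounded below of widening the gap by $r$ with no crossing. This proves (b).

\emph{Graphs without a root.} Such a graph has two strongly connected components $A,B$ that no arc enters. For $u\in A$ and $v\in B$, the difference $X_u(t)-X_v(t)$ is symmetric under $\PP_0$. With $a_s=r/(2\sqrt t)$, it exceeds $c\sqrt t$ with $\QQ$-probability at least $1/4$ for large $t$. By \eqref{eq:tilt}, $\PP_0(D(t)\ge c\sqrt t)\ge c$, so the dynamics is not stable. \qed

\section{Proof of Lemma~\ref{lem:speed}}\label{app:speed}
Call $S$ \emph{diffusive} if there are $K,p>0$ such that $\PP_x(H_S^\pm(t)\le K\sqrt t)\ge p$ for either sign, all $x$ and all $t\ge1$. By reflection, it suffices to check $H_S^+$. The first claim is a standard iteration of exit times, in the spirit of \cite{BB}.

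\begin{claim}\label{cl:boost}
A diffusive set satisfies \eqref{eq:speed}. In particular, $\EE_xH_S(t)^2\le Ct$.
\end{claim}
\begin{proof}
Mark time $0$. Then mark, successively, each time at which $\Xmax_S$ first exceeds its value at the previous mark by more than $K\sqrt t$. The number $\nu$ of marks in $[1,t]$ satisfies $\PP(\nu\ge j)\le(1-p)^j$. Accounting for the overshoots gives
\[
H_S^+(t)\le(K+1)(\nu+1)\sqrt t+\sum_{s<t}\xi(s)\one\{\xi(s)>\sqrt t\}.
\]
Also $\EE\exp(t^{-1/2}\xi\one\{\xi>\sqrt t\})\le1+\EE[\xi^2e^\xi]/t$. By the Cauchy--Schwarz and Jensen inequalities, there is $c_1>0$ with $\EE_x\exp(c_1H_S^+(t)/\sqrt t)\le2$ for all $x,t$.

For $0<\lambda\le c_1$, divide time into blocks of length $\lfloor c_1^2/\lambda^2\rfloor$. The Markov property gives $\EE_xe^{\lambda H_S^+(t)}\le2e^{C\lambda^2t}$. For $\lambda>c_1$, the same bound follows from $H_S^+(t)\le\sum_{s<t}\xi(s)$ and sub-Gaussianity. Apply Chernoff's bound, and argue likewise for $H_S^-$.
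\end{proof}

In Claims~\ref{cl:attempt}--\ref{cl:regen}, $S$ is a subset of the core with at least two agents, all of whose nonempty proper subsets are diffusive. Paths and ancestors are taken inside $S$, and an agent counts as its own ancestor. Let $S^\circ$ be the union of the strongly connected components of $S$ that no arc of $S$ enters.

\begin{claim}\label{cl:attempt}
There are $p,\kappa,\epsilon_0\in(0,1)$ with the following property. Let $L$ be large, and let $T$ be an integer with $1\le T\le\epsilon_0L^2$. Define the \emph{depth} of $u$ at time $s$ as $\Xmax_S(0)-X_u(s)$. Suppose that one of the following holds at time zero:
\begin{enumerate}[(i)]
\item every agent of $S^\circ$ has depth at least $L$;
\item $D_S(0)\le2L$, and every agent can be reached from an agent of depth at least $L$ along arcs of exponent at most $a_0$.
\end{enumerate}
Then there is a stopping time $1\le\tau\le T$ such that
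\begin{equation}\label{eq:attempt}
\EE H_S(\tau)^2\le CT,\qquad \PP\big(\tau=T\text{ or }\Xmax_S(\tau)\le\Xmax_S(0)-\kappa L\big)\ge p.
\end{equation}
Under (ii), we also have $\EE\tau\le CL^{a_0}$.
\end{claim}
\begin{proof}
Put $\kappa_1=1/2$, $\kappa_{j+1}=\omega\kappa_j/(4n)$, $\eta=\kappa_n/(4n)$ and $\kappa=\kappa_n/n$. We run at most $n$ stages. Stage $j$ starts with a set $A_j$ of at most $n-j$ agents and a number $\ell_j\ge\kappa_jL$ such that:
\begin{itemize}
\item agents outside $A_j$ have depth at least $\ell_j$;
\item ancestors of $A_j$ have depth at most $\ell_j/\kappa_j$;
\item all depths are at least $-2j\eta L$, and under (i) those in $S^\circ$ are at least $L-2j\eta L$.
\end{itemize}
Initially, take $\ell_1=D_S(0)$ under (i) and $\ell_1=L$ under (ii). Let $A_1$ consist of the agents of depth less than $\ell_1$. The sets $A_j$ will decrease.

At stage $j$, write $\ell=\ell_j$. One of the intervals $(i\ell/n,(i+1)\ell/n)$, $0\le i<n$, contains no depth. Let $A\subseteq A_j$ consist of the agents of depth at most $i\ell/n$, and let $B=S\setminus A$. There are three cases.

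\emph{Case 1: $A$ is empty.} We stop. All depths are at least $\ell/n\ge\kappa L$. This case necessarily holds if $j=n$. It cannot hold at time zero, when some agent has depth zero.

\emph{Case 2: $A$ is nonempty and no arc enters it.} This is impossible under (ii), because $A\subseteq A_1$. Under (i), $A$ meets $S^\circ$, so the largest depth in $A$ is at least $L/2$. Take this depth as $\ell_{j+1}$, and let $A_{j+1}\subsetneq A$ consist of the agents of smaller depth. Their ancestors lie in $A$, so the next stage can start immediately.

\emph{Case 3: some arc enters $A$.} Choose an entering arc $e=(u,v)$ of least exponent $a$. By (B1), every arc leaving $A$ also has exponent at least $a$. Let $W$ be the set of ancestors of $A$ that lie in $B$. It contains $u$, and no arc enters it from $B\setminus W$.

Start the subsystems $A$, $B$ and $W$, and also $S^\circ$ under (i), from the current opinions. These are proper subsets of $S$, and they agree with the actual process until a crossing arc fires. An \emph{error} occurs when one of them has expanded by more than $\eta L$, or when $\xi>\eta L$. By Claim~\ref{cl:boost}, the probability of an error within $T$ steps is at most $CT/L^2$. End the stage after the first step with a crossing or an error, or at time $T$ if that is earlier.

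Before the stage ends, every crossing arc has length at least $\ell/(2n)$, and $e$ has length at most $2\ell/\kappa_j$. Call a step \emph{good} if $e$ fires and no arc of weight one from $A$ to $B$ fires. By (B2), those arcs have positive exponents, and their uniform variables are independent of $U_e$ and of the schedule. For large $L$, each step is therefore good with conditional probability at least $c\ell^{-a}$. It has a crossing with conditional probability at most $C\ell^{-a}$. Summing over steps, for some $c_2\in(0,1)$,
\[
\PP(\text{the last step is good})\ge c_2\,\PP(\text{the last step has a crossing}).
\]
If $\epsilon_0$ is small, then with probability at least $c_2/2$ the stage either reaches time $T$ or ends with a good step and no error. We continue only in the latter case, and only if time $T$ has not been reached.

In a good step, each agent of $B\cup\{v\}$ forms a convex combination with weight at least $\omega$ on $B$. If there is no error, its new depth is at least
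\[
\omega\ell/n-(2j+2)\eta L\ge\omega\ell/(2n)=:\ell_{j+1}.
\]
Put $A_{j+1}=A\setminus\{v\}$. Its ancestors lie in $A\cup W$, which no arc enters. Their depths are thus at most $\ell/\kappa_j+2\eta L\le\ell_{j+1}/\kappa_{j+1}$. The last requirement holds because there was no error. So stage $j+1$ can start.

Let $\tau$ be the time at which we stop. The probability bound in \eqref{eq:attempt} holds with $p=(c_2/2)^n$. The expansion during a stage is at most $H_A(T)+H_B(T)+\max_{s<T}\xi(s)$, which gives the moment bound. Under (ii), we always have $\ell\le L$ and $a\le a_0$, so each stage has mean duration at most $CL^{a_0}$.
\end{proof}

\begin{claim}\label{cl:excess}
Fix $b\ge\Xmax_S(0)$ and put $Z=(\Xmax_S-b)_+$. If $S$ is strongly connected, let $\rho$ be the first time that $\Xmin_S>b$. Otherwise, let it be the first time that $\Xmax_{S^\circ}>b$. Then
\[
\EE\max_{s\le t\wedge\rho}Z(s)^2\le Ct.
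\]
\end{claim}
\begin{proof}
Fix a small $\epsilon_1\le\epsilon_0$ and then a large $L_1$. Divide time into rounds, stopping after the first round that ends at or after $t\wedge\rho$.

Suppose that a round starts with $Z=z$. If $z\le L_1$, it lasts one step. Otherwise it lasts for the time $\tau$ of Claim~\ref{cl:attempt}, with $T=\min(\lfloor\epsilon_1z^2\rfloor,t)$. If $S$ is strongly connected, we use (ii) with $L=D_S\ge z$. If not, we use (i) with $L=z$. Let $z'$ be the value of $Z$ at the end of the round, except that $z'=0$ for the final round.

For $z>L_1$, the expansion $H$ in the round satisfies $\EE H^2\le C\epsilon_1z^2$, and $z'\le z+H$. With probability at least $p$, either $z'\le(1-\kappa)z$ or $\tau=\lfloor\epsilon_1z^2\rfloor$. Thus, conditionally on the past,
\[
\EE z'^2\le(1+C\sqrt{\epsilon_1})z^2-\kappa z^2\Big(p-\frac{\EE\tau}{\lfloor\epsilon_1z^2\rfloor}\Big)\le(1-c)z^2+C\,\EE\tau.
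\]
The final bound also holds for one-step rounds, after increasing $C$.

There are at most $t$ rounds, their total duration is at most $2t$, and the first starts with $z=0$. Summing over rounds gives $\EE\sum z^2\le Ct$. Therefore
\[
\EE\max_{s\le t\wedge\rho}Z(s)^2\le2\,\EE\sum(z^2+H^2)\le C\,\EE\sum(1+z^2)\le Ct.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:regen}
If $S$ is strongly connected, then $\EE H_S(t)^2\le C(D_S(0)^2+t)$ for $t\ge1$.
\end{claim}
\begin{proof}
We again use rounds, with new constants $\epsilon_1$ and $L_1$. If the current diameter is $L>L_1$, apply Claim~\ref{cl:attempt}(ii) with $a_0=\bar\alpha$ and $T=\lfloor\epsilon_1L^2\rfloor$. Since $\bar\alpha<2$, we have $\PP(\tau=T)\le CL^{\bar\alpha}/T\le p/2$ when $L_1$ is large. Hence, for small $\epsilon_1$,
\[
\|D_S(\tau)\|_2\le(1-p\kappa/2)^{1/2}L+C\sqrt{\epsilon_1}\,L\le(1-c)L.
\]
If the diameter is at most $L_1$, run a fixed number of steps, enough to regenerate with probability at least $p'>0$. The squared diameter then has mean at most some constant $C_1$.

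Let $\sigma$ be the first regeneration time. Let $V_i$ equal $D_S^2+2C_1/p'$ at the start of round $i$ if this is before $\sigma$, and zero otherwise. The two cases give $\EE V_{i+1}\le(1-c)\EE V_i$. The expansion in round $i$, counted only if the round starts before $\sigma$, has second moment at most $C\,\EE V_i$. So $\sigma<\infty$ almost surely, and
\[
\|H_S(\sigma)\|_2\le C\sum_i(\EE V_i)^{1/2}\le C(1+D_S(0)).
\]

The dynamics and the regeneration rule are invariant under translation and reflection. The successive centers therefore form a random walk with symmetric increments. By the last display, these increments have bounded second moments. So does the largest distance of an opinion from the current center during a cycle. At most $t$ cycles begin by time $t$. Doob's inequality for the centers, together with a sum of second moments over the cycles, proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:speed}]
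We first show, by induction on $|S|$, that every nonempty subset $S$ of the core is diffusive. A single agent performs a centered random walk.

Suppose that $S$ is not strongly connected. Each component of $S^\circ$ is then a proper subsystem that evolves on its own. For $b=\Xmax_S(0)+K\sqrt t$ with $K$ large, we thus have $\PP(\rho\le t)\le1/4$. Claim~\ref{cl:excess} and Chebyshev's inequality show that $S$ is diffusive.

If $S$ is strongly connected, take $b=\Xmax_S(0)$. Claim~\ref{cl:excess} controls $H_S^+$ up to time $t\wedge\rho$. On $\{\rho\le t\}$ we have $D_S(\rho)\le Z(\rho)$. Applying Claim~\ref{cl:regen} from time $\rho$ gives $\EE H_S^+(t)^2\le Ct$. This completes the induction.

Finally, let $\Sigma(s)=\sum_{j<s}N_{f_i}(j)$. Since
$X_{f_i}(s+1)\le\max(X_{f_i}(s),\Xmax_{R_{i-1}}(s))+N_{f_i}(s)$, we have
\[
H_{R_i}^+(t)\le H_{R_{i-1}}^+(t)+2\max_{s\le t}|\Sigma(s)|.
\]
Thus every $R_i$ is diffusive, and Claim~\ref{cl:boost} applies.
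\end{proof}

\section{Proof of Lemma~\ref{lem:contract}}\label{app:contract}
By iteration, it suffices to prove the assertion for one $\eta<1$. We use induction on $i$.

Let $S=R_0$. We may assume that $D_S(0)>L/2$, so that $S$ is the core. A root for the arcs of exponent at most $\alpha_*$ lies in the core, and its paths to core agents stay there. After a reflection, we may assume that this root has depth at least $L'=D_S(0)/2$.

Apply Claim~\ref{cl:attempt}(ii) with $L'$, $a_0=\alpha_*$ and $T=\lfloor\epsilon_1L'^2\rfloor$. Take $\epsilon_1$ small, and then $C'$ and $L$ large. Each of the events
\[
\{H_S(\tau)>\kappa L'/2\},\qquad\{\tau>C'L^{\alpha_*}\},\qquad\{\tau=T\}
\]
then has probability at most $p/6$. So, with probability at least $p/2$, the diameter falls to $(1-\kappa/4)L$ or less by time $C'L^{\alpha_*}$.

Now let $R=R_{i-1}$, $f=f_i$, $S=R_i$ and $\eta=\omega/14$. We use the induction hypothesis and Lemma~\ref{lem:speed}, noting that $L^{\alpha_*}=o(L^2)$. With probability bounded below, there is a stopping time at most $CL^{\alpha_*}$ at which $D_R\le\eta L$ and $D_S\le(1+\eta)L$. Restart the clock there and run $\lceil L^{\alpha_*}\rceil$ steps.

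With probability $1-o(1)$, the expansions of $R$ and $S$ and the partial sums $\Sigma$ of $N_f$ all stay within $\eta L$. Some arc $e$ into $f$ has exponent at most $\alpha_*$. With probability bounded below, it is scheduled at a step with $U_e\le G_e(2L)$. When both events occur, $e$ fires.

Let $I$ be $[\Xmin_R(0),\Xmax_R(0)]$ widened by $2\eta L$ on each side. The quantity $X_f-\Sigma$ changes only when an arc into $f$ fires. It then moves at least a fraction $\omega$ of the way to a point of $I$. Its final distance from $I$ is therefore at most $(1-\omega)(1+\eta)L$. The final diameter is at most
\[
(1-\omega)(1+\eta)L+6\eta L\le(1-\omega/2)L,
\]
which completes the induction. \qed

\section{Proof of Proposition~\ref{prop:bistar}}
The core consists of the two leaders. Repeat the proof of Theorem~\ref{thm:main}(a), with $\bar\alpha=\alpha$ and $\alpha_*=\max(\alpha,\alpha')$. That proof uses the dropped assumptions in three ways.

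First, the upper bound in \eqref{eq:power} is used in Claim~\ref{cl:attempt} to compare good steps with crossings. Here the two arcs between the leaders fire together, so every crossing step is good.

Second, regeneration and symmetry are used in Claim~\ref{cl:regen}. Here that claim is not needed. The average of the two leaders is a centered random walk, and it is at least $\Xmin_S$. Hence $\PP(\rho\le t)\le1/4$ for $b=\Xmax_S(0)+K\sqrt t$, and Claim~\ref{cl:excess} alone shows that the core is diffusive.

Third, symmetry is used to exchange the largest and smallest opinions. Here we instead apply the argument to the reflected system, which satisfies the same hypotheses. \qed

\section{Proof of Proposition~\ref{prop:three}}
Put $Y=X_u-X_v$. Both $xG_{(o,u)}(x)$ and $xG_{(u,v)}(x)$ are bounded. Hence, conditionally on the past,
\begin{equation}\label{eq:three}
\EE|Y(t+1)|\le\tfrac34|Y(t)|+C,\qquad\EE|X_v(t+1)-X_v(t)|\le C.
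\end{equation}
Consider regenerations of $\{u,v\}$, allowing them only in steps when that pair is chosen. By \eqref{eq:three}, $|Y|$ returns to a bounded set with geometric tails. From that set, a regeneration occurs in bounded time with probability bounded below. So the length $\sigma$ of a cycle has an exponential moment, uniformly in $X_o$.

Let $W_j$ be the center of the $j$th regeneration minus the opinion of $o$ at that time. This is a Markov chain. Let $\Delta$ be its increment from a state $w$ with $|w|$ large.

Run the same cycle with the arc $(o,u)$ deleted, obtaining a length $\hat\sigma$ and an increment $\hat\Delta$. The law of $\hat\Delta$ does not depend on $w$, is symmetric and has all moments. It is non-degenerate because of the noise of $o$.

The two cycles agree outside the event $F$ that $(o,u)$ fires during the cycle. With $a=\alpha_{(o,u)}$,
\[
\PP(F)\le G_{(o,u)}(|w|/2)\,\EE\hat\sigma+\PP\Big(r+2\sum_{s<\hat\sigma}\xi(s)>|w|/2\Big)\le C|w|^{-a}.
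\]
On $F$, the quantity $|\Delta-\hat\Delta|$ is at most $r$ plus the total movement of $v$ and $o$ in the two cycles after they separate. By \eqref{eq:three} and H\"older's inequality, for any fixed $a'\in(1,a)$,
\[
\EE|\Delta-\hat\Delta|\le C\,\EE[(\sigma+\hat\sigma)\one_F]\le C|w|^{-a'}.
\]

Choose $0<\beta<a'-1$ and put $V(w)=(1+|w|)-(1+|w|)^{1-\beta}$. This function is convex and $1$-Lipschitz, and its second derivative is of order $|w|^{-1-\beta}$ at infinity. Consequently, for $|w|$ above some $L_0\ge2r$,
\[
\EE V(w+\Delta)-V(w)\ge c|w|^{-1-\beta}-C|w|^{-a'}\ge0.
\]
The increments of $V(W_j)$ have bounded conditional absolute means. If the hitting time of $[-L_0,L_0]$ from $|w|>L_0$ had finite mean, optional stopping would give $V(w)\le V(L_0)$. This is false, so the mean is infinite. This is the usual criterion for non-positivity \cite[Sec.~11.5]{MT}.

A stationary law for the differences would give, by conditioning on a regeneration, a stationary law for $W$. From every state, a one-step cycle can move $W$ in either direction by between $r/4$ and $2r$. The stationary chain would therefore step out of $[-L_0,L_0]$ with positive probability. Its mean return time to that interval would be infinite, contradicting Kac's formula. \qed

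\section{Proof of Theorem~\ref{thm:polar}}
Each party is spanned by the cycle $p\to q\to z\to y_1\to\dots\to y_m\to p$, and each leader influences the other envoy. So the graph is strongly connected. Replacing all constant influence functions by \eqref{eq:relay} gives a common positive exponent, and hence stability by Theorem~\ref{thm:main}. It remains to prove the growth bound.

Between resets the parties do not interact. Consider one party, and suppose that at a reset its leader has opinion $0$ and the other leader has opinion $-L$. Call the next time $0$. At that time the envoy is at $-L$ and all other members are at $0$, up to one noise term each.

Run this party without further resets. Independently, let $\zeta$ satisfy $\PP(\zeta\ge t)=(1-h^{-6})^t$. The displacement of the leader up to the next reset has the law of $\Delta=X_p(\zeta)$. Put
\[
\kappa=\frac{\log(1-h^{-6})}{\log(1-h^{-4})},
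\]
and take $h$ large enough that $\kappa\le\epsilon/4$.

\begin{lemma}\label{lem:push}
If $h$ is large enough, then $\sup_L\EE\Delta^2<\infty$, and $\EE\Delta\ge L^{-\kappa}$ for all large $L$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:push}. Fix such an $h$, and let $W_j$ be the difference between the leaders at the $j$th reset. This Markov chain is symmetric under reflection, and its increments have bounded second moments. Its drift at $w$ is at least $2w^{-\kappa}$ for $w$ above some $L_0$. Chains of this kind are studied as the supercritical Lamperti problem \cite{MW}. A short direct argument suffices here.

Start from $W_0=L$, and let $M_j$ be the martingale part of $W_j-L$. Doob's inequality on dyadic blocks shows that, with probability at least $1-CL^{-1/3}$,
\[
|M_j|\le(L+j)^{2/3}\quad\text{for all }j.
\]
On this event, $W_j\le C(L+j)$. Since $\kappa<1/3$, induction on $j$ gives, for large $L$,
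\[
W_j\ge L+cj(L+j)^{-\kappa}-(L+j)^{2/3}\ge c'(L+j)^{1-\kappa}\ge L_0.
\]

From any state, consecutive resets with favorable noise take $|W|$ above any fixed level with probability bounded below. Thus the shift-invariant event $\{\liminf_j|W_j|/j^{1-\kappa}>0\}$ has probability bounded below from every state. By L\'evy's zero--one law, it has probability one.

Almost surely, the $j$th reset occurs at time $(1+o(1))h^6j$. The wait from time $t$ to the next reset is $O(\log t)$, and $D$ can grow by only $O(\log^2t)$ during that wait. Hence $\liminf_tD(t)/t^{1-\kappa}>0$, which proves the theorem. \qed

\section{Proof of Lemma~\ref{lem:push}}\label{app:push}
In this appendix the constants do not depend on $h$ or $L$. Call the leader and the relays together the \emph{office}. Divide time into \emph{blocks}, each beginning with a rally, and count the initial reset as a rally. Block lengths have geometric tails. In the first step of a block, all members of the office take a common value plus noise.

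\emph{Step 1: the leader rarely jumps far.} Let $\rho_i(s)$ be the largest length at which $(y_{i-1},y_i)$ would fire if scheduled at step $s$. These variables are independent, and $\PP(\rho_i(s)>x)\le x^{-\epsilon}$ for $x\ge h^6$.

Fix $i$. During a block, the largest distance of $y_i,\dots,y_{m+1}$ from the common starting value grows by at most $\rho_i(s)+\xi(s)$ in step $s$. So the leader stays within
\[
\min_{1\le i\le m+1}\sum_s\rho_i(s)+\sum_s\xi(s)
\]
of that value, where the sums run over the block. Given the block length $J$, the first term exceeds $Jx$ with probability at most $(Jx^{-\epsilon})^{m+1}$ for $x\ge h^6$. Since $(m+1)\epsilon>5$,
\begin{equation}\label{eq:jump}
\|X_p(t+1)-X_p(t)\|_4\le Ch^6.
\end{equation}
In particular, $\|\Delta\|_2\le Ch^{12}$.

\emph{Step 2: a symmetric comparison process.} Let $\hat X$ be the process with the arc $(z,y_1)$ deleted. It also satisfies \eqref{eq:jump}. Its office evolves on its own and has a symmetric law, so $\EE\hat X_p(t)=0$.

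Given the rally times, the displacements of $\hat X_p$ over different blocks are independent and symmetric. During a block, the whole office stays within $\sum_s\xi(s)$ of its starting value. Fix $\nu\ge2$. The diameter of the office is then at most $C_\nu$ in $L^\nu$ norm, and Khintchine's inequality gives
\[
\|\hat X_p(t)-\hat X_p(s)\|_\nu\le C_\nu\sqrt{t-s}.
\]
The anchor copies the leader at independent geometric intervals of mean $h^{16}$. With $s_t=L(1-h^{-4})^t$, it follows that
\begin{equation}\label{eq:free}
\|\hat X_q(t)-\hat X_p(t)\|_\nu\le C_\nu h^8,\qquad\|\hat X_z(t)+s_t-\hat X_p(t)\|_\nu\le C_\nu h^8.
\end{equation}
For the second bound, put $w=h^{-4}$ and solve the linear recursion for the envoy. The expression inside the norm equals
\[
-(1-w)^t\hat X_p(t)+\sum_{i<t}w(1-w)^{t-1-i}\big(\hat X_q(i)-\hat X_p(t)\big)
\]
plus a noise term of norm at most $C_\nu/w$. Now apply the triangle inequality.

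\emph{Step 3: early contact is negligible.} Let $t_0$ be the first time with $s_t\le h^9$, and take $L$ so large that $t_0\ge h^{16}$. Let $\tau$ be the first step at which $(z,y_1)$ fires. Then $X(t)=\hat X(t)$ for $t\le\tau$. For $i<t_0$ we have $s_i>h^9$, so \eqref{eq:relay} and \eqref{eq:free} with $\nu=900$ give
\[
\PP(\tau=i)\le G(s_i/2)+C(h^8/s_i)^{900}\le Ch^{-100}s_i^{-\epsilon}.
\]
Since $\sum_{i<t_0}s_i^{-\epsilon/4}\le Ch^4$, we get $\PP(\tau<t_0)\le Ch^{-96}$. Write
\begin{align*}
\Delta={}&\hat X_p(\zeta\wedge t_0)+\big(X_p(\zeta)-\hat X_p(\zeta\wedge t_0)\big)\one\{\tau<\zeta\wedge t_0\}\\
&+\big(X_p(\zeta)-X_p(t_0)\big)\one\{\tau\ge t_0,\ \zeta\ge t_0\}.
\end{align*}
The first term has mean zero. For the second, use $\PP(\zeta\ge i)=(s_i/L)^\kappa$, the lack of memory of $\zeta$, the bound \eqref{eq:jump} and Cauchy--Schwarz. Its absolute mean is at most
\[
Ch^{12}\sum_{i<t_0}(s_i/L)^\kappa\,\PP(\tau=i)^{1/2}\le Ch^{-34}L^{-\kappa}.
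\]
The third term has mean $\PP(\zeta\ge t_0)\,\EE\Gamma$, where
\[
\Gamma=\big(X_p(t_0+\zeta)-X_p(t_0)\big)\one\{\tau\ge t_0\}.
\]
As $\PP(\zeta\ge t_0)\ge L^{-\kappa}$, it suffices to show that $\EE\Gamma\ge ch^8$ for large $h$.

\emph{Step 4: the envoy carries the leader.} Put $P=\hat X_p(t_0)$ and $Q=\hat X_q(t_0)$. Call a rally followed by $m+1$ relay steps a \emph{transmission}. Let $F$ be the event that all of the following hold.
\begin{itemize}
\item $\tau\ge t_0$ and $h^{9/2}\le\zeta\le h^{13/2}$.
\item At time $t_0$ the office has diameter at most $h$, and both $|Q-P|$ and $|\hat X_z(t_0)+s_{t_0}-P|$ are at most $h^9/8$.
\item During the next $\lfloor h^{13/2}\rfloor$ steps, the anchor does not copy, $\xi\le h^{1/2}$, and $U_{(z,y_1)}>h^{-100}$.
\item During those steps, every run of $\lfloor h^{1/2}\rfloor$ consecutive steps contains a transmission.
\end{itemize}
Steps 2 and 3 and a union bound give $\PP(F^c)\le Ch^{-3/2}$. The largest contribution comes from $\{\zeta<h^{9/2}\}$. We show that on $F$,
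\begin{equation}\label{eq:sweep}
X_p(t_0+\zeta)\ge\max(P,Q)-Ch^7.
\end{equation}

During $[t_0,t_0+\zeta]$, the noise totals at most $h^7$, so the anchor stays within $h^7$ of $Q$. The envoy starts below the office, at a distance between $h^9/4$ and $5h^9/4$ below $Q$. It moves by at most $3h^5$ per step, and it stays within $2h^7$ of the increasing path
\[
Q-\big(Q-X_z(t_0)\big)(1-h^{-4})^{t-t_0}.
\]
In particular, it ends above $Q-3h^7$.

Let $\mu$ be the smallest opinion in the office. We always have
\[
\mu(t+1)\ge\min(\mu(t),X_z(t))-\xi(t).
\]
Up to time $\tau$, only noise can lower $\mu$. If $\tau<t_0+\zeta$, then $X_z(\tau)\ge\mu(\tau)-h^6$, because $(z,y_1)$ cannot fire at a greater length on $F$. After that, the envoy stays above $X_z(\tau)-4h^7$. Thus $\mu\ge P-Ch^7$ throughout.

Next, let $g=(X_z-\mu)_+$. It starts at zero and grows by at most $4h^5$ per step. Suppose that $g\le h^6/2$ when a transmission starts. There are two cases.
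\begin{itemize}
\item If the leader is at or above the envoy, the rally reduces $g$ to at most $4h^5$.
\item Otherwise, the leader is within $h^6/2$ of the envoy. After the rally, all relay arcs have length at most $h^6/2+Ch^5\le h^6$ for the next $m+1$ steps, so they all fire. Each member of the office then holds, up to noise, an opinion that the envoy held at most $m+1$ steps earlier.
\end{itemize}
In both cases, $g\le Ch^5$ at the end of the transmission. By induction over transmissions, $g\le Ch^{11/2}\le h^6/2$ throughout. The leader therefore ends above $Q-Ch^7$, which proves \eqref{eq:sweep}.

\emph{Step 5: the mean gain.} With probability at least $1/4$, the anchor does not copy during the $h^{16}$ steps before $t_0$. Given such copying times, $Q-P$ is a sum of at least $h^{16}$ noise terms of the anchor and an independent symmetric variable. By Jensen's inequality and the central limit theorem, $\EE(Q-P)_+\ge ch^8$.

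The variable $|\Gamma|$ is at most the diameter of $\hat X(t_0)$ plus the sum of $\xi$ over the next $\zeta$ steps. Hence $\Gamma$ and $(Q-P)_+$ both have $L^4$ norm at most $Ch^9$. Using \eqref{eq:sweep} on $F$ and H\"older's inequality on $F^c$,
\[
\EE\Gamma\ge\EE(Q-P)_+-Ch^7-Ch^9\,\PP(F^c)^{3/4}\ge ch^8-Ch^{63/8}.
\]
For large $h$ this is at least $ch^8/2$, which completes the proof. \qed

\end{document}
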